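\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight bounds for two relaxed online packing problems: \\ short appointments, and knapsacks with few items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove tight bounds for restricted inputs of two problems studied by Balogh, D\'osa, Epstein, and Je\.z. For online minimum peak appointment scheduling with items of size at most $\frac1m$, we show that the best asymptotic competitive ratio of a randomized algorithm is $1+\frac1m-\Theta\bigl(\frac{\log m}{m^2}\bigr)$ as $m\to\infty$. For standard bin packing, the corresponding ratio lies between $1+\frac1m-\frac1{m^2}$ and $1+\frac1m$. Thus, for small items, choosing positions instead of bins gains nothing in the first order term, and it gains a logarithmic factor in the second order term. For removable multiple knapsack with $k$ bins and unit profits, restricted to inputs whose optimum packs at most $2k$ items, we show that the deterministic lower bound $\frac{9+\sqrt{33}}{12}\approx1.2287$ of Balogh et al.\ is the exact ratio as $k\to\infty$.
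\end{abstract}
\noindent{\bf keywords: Bin packing, appointment scheduling, online algorithms, competitive ratio}

\section{Introduction}

We consider two online problems in which items with sizes in $(0,1]$ arrive one at a time, and the algorithm has more freedom than in bin packing. Balogh, D\'osa, Epstein, and Je\.z~\cite{BDEJ} proved lower bounds for both. We ask how far lower bounds of this kind can be pushed, and we answer this question for one class of inputs of each problem.

In \emph{minimum peak appointment scheduling} (MPAS), an item of size $s$ must be given an interval $[x,x+s)\subseteq[0,1)$ when it arrives. The \emph{load} of a point is the number of intervals containing it, and the cost is the maximum load. Since interval graphs are perfect, the offline optimum $\OPT$ equals the optimal number of bins for the same items. The asymptotic competitive ratio of an algorithm is the limit superior of $\mathbb{E}[\ALG]/\OPT$ as $\OPT\to\infty$, where inputs do not depend on the random choices.

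MPAS is due to Escribe, Hu, and Levi~\cite{EHL}, who gave a randomized algorithm of ratio $\frac32$. Smedira and Shmoys~\cite{SS} reduced this to $\frac{16}{11}$ and proved a lower bound of $1.2$, which was raised to $1.2691$ in~\cite{BDEJ}. Recently, Bruchhold et al.~\cite{BEMRV} obtained the ratio $\frac32+\eps$ deterministically. Hesse et al.~\cite{HJSW} removed the $\eps$, and proved lower bounds of $\frac43$ for deterministic algorithms and $1.315$ for randomized ones. The upper bounds show that MPAS is easier than online bin packing, where the ratio exceeds $1.54$~\cite{BBG}.

An appointment is often much shorter than a workday. In the \emph{parametric} case all sizes are at most $\frac1m$, for a known integer $m\geq2$. We write $R_m$ for the infimum of the asymptotic ratios of randomized algorithms for MPAS in this case. For bin packing, the parametric case is classical. First Fit has ratio $1+\frac1m$~\cite{JDUGG}, which implies $R_m\leq1+\frac1m$, and lower bounds were given in~\cite{Gal,Vliet,BBG}. These lower bounds do not apply to MPAS, while the constructions of~\cite{SS,BDEJ} need items larger than $\frac12$. We are not aware of an earlier study of $R_m$.

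In \emph{removable multiple knapsack}, there are $k$ bins of capacity $1$. An arriving item is rejected or assigned to a bin. Packed items may be discarded later, but they cannot be moved. We consider the \emph{unit} case, where the profit is the number of items held at the end, and the competitive ratio is the supremum of $\OPT/\ALG$. Cygan, Je\.z, and Sgall~\cite{CJS} gave a deterministic algorithm of ratio $1.5$, and Azar et al.~\cite{ABEFLN} proved a lower bound of $\frac76$. For deterministic algorithms, \cite[Theorem~2.1]{BDEJ} gives a lower bound of $\frac{9+\sqrt{33}}{12}-O(\frac1k)$, using at most $2k$ items whose sizes are chosen adaptively.

\subsection{Our results}
We prove the following bounds.
\begin{itemize}
\item For the unit case of removable knapsack with $k\geq6$, a deterministic upper bound of $\frac{9+\sqrt{33}}{12}+\frac4k$ on inputs with $\OPT\leq2k$ and arbitrary sizes. Hence, for $k\to\infty$, the bound of~\cite{BDEJ} cannot be improved with such inputs, and in particular not with items larger than $\frac13$.
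\item For MPAS, the lower bound $R_m\geq1+\frac1m-\frac{\lceil\log_2m\rceil+2}{m^2}$ for every $m\geq2$.
\item For MPAS, the upper bound $R_m\leq1+\frac1m-10^{-5}\cdot\frac{\ln m}{m^2}$ for all sufficiently large $m$. Hence the logarithm in the lower bound cannot be removed, and for large $m$, randomized MPAS is strictly easier than parametric bin packing.
\end{itemize}
We do not determine the knapsack ratio for inputs with $\OPT>2k$, or the constant in front of the logarithm. The deterministic ratio of parametric MPAS lies between our lower bound and $1+\frac1m$.

\subsection{Grids and denominators in appointment scheduling}
An item slightly larger than $\frac1{m+1}$ must cover one of the $m$ points $\frac j{m+1}$. An optimal bin with $m$ such items has a gap of almost $\frac1{m+1}$, which can hold smaller items. To do better than $1+\frac1m$, an algorithm has to keep some of these smaller items away from the grid points. Our lower bound fills the gap with items that take up about $\frac12,\frac14,\frac18,\ldots$ of it. Each of the $\log_2m$ sizes lets the algorithm save only about $\frac1{m^2}$.

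The upper bound shows that no other way of filling the gap is much better. Measured in grid cells, a size that is far from all fractions with small denominators can avoid the grid cheaply. A size close to $\frac pq$ can be used to move load between points whose distance is a multiple of $\frac1q$. If earlier items and free space account for a part $a$ of the gap, then the denominators of the later items have a least common multiple of at least $\frac1a$. The total saving then behaves like $\int\frac{\mathrm{d}a}{a}$.

Some of our tools are standard. Summing weighted inequalities over batches of increasing sizes goes back to bin packing~\cite{Yao,Vliet,BBG}. It was applied to loads at points in~\cite{BDEJ,HJSW}, and~\cite{HJSW} also uses batches of doubling sizes. Independent random positions combined with a deviation bound appear in~\cite{HJSW}. Reserving a fraction of the medium items for large ones, as in the next section, is an idea of Yao~\cite{Yao} and of Lee and Lee~\cite{LL}.

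\section{Removable knapsack with unit profits}

Let $\eps=\frac{\sqrt{33}-5}4\approx0.186$ and $R=\frac1{1-\eps}=\frac{9+\sqrt{33}}{12}$. Since $2\eps^2+5\eps=1$, we have
\begin{equation}\label{eq:R}
R(1+2\eps)=\tfrac32+\eps \ .
\end{equation}

\begin{theorem}\label{thm:knap}
For $k\geq6$ bins and unit profits, there is a deterministic online algorithm with $R\cdot\ALG\geq\min\{\OPT,2k\}-4$ on every input. On inputs with $\OPT\leq2k$, its competitive ratio is at most $R+\frac4k$.
\end{theorem}
\begin{proof}
An item is \emph{large} if its size exceeds $\frac12$, \emph{small} if it is at most $\frac13$, and \emph{medium} otherwise. A bin is \emph{spare} if it is empty or holds just one large item. To \emph{open} a bin, we take an empty bin if there is one, and otherwise we empty the spare bin with the largest item. A bin opened for a medium item joins the \emph{pool}. It leaves the pool only if it receives a second item that is not large. A pool bin with one item, and also that item, is called a \emph{single}.

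Let $u$ be the number of singles, and let $D$ be the number of packed items minus the number of non-empty bins. Put $q=\lceil(1-4\eps)k\rceil$ and $W=(1-2\eps)k$. The algorithm uses the first applicable rule.
\begin{enumerate}
\item If $D\geq W$, the item is put into an empty bin, or rejected if there is none.
\item A large item joins a single with which it fits, or else takes an empty bin. If neither exists, it replaces the largest item of the spare bins if that item is larger, and it is rejected otherwise.
\item If $D+u\geq W$, the item joins the largest single.
\item Small items are packed in threes, into bins opened for them one at a time.
\item A medium item joins the large item of a spare bin if it fits with one. Otherwise, if the pool has fewer than $q$ bins or $u=0$, a bin is opened for it. Otherwise it joins the largest single.
\end{enumerate}
We always have $u\leq q$. Neither $D$ nor $D+u$ ever decreases, and until Rule~1 is used, $D+u<W+1$. During this time at most $D+u+1<k$ bins are not spare, so the rules are well defined.

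If no item is rejected or removed, the algorithm is optimal. Otherwise no bin is empty at the end, and $\ALG=k+D\geq k$. Thus the second claim follows from the first. If $D\geq W-1$ at the end, then $R\cdot\ALG\geq2k-R$. So assume $D<W-1$. Then Rule~1 was never used, and only large items were lost.

First suppose that $u\leq1$ at the end, so that Rule~3 was never used either. Let $\sigma$ be the number of items that are not large. Let $P$, $\Gamma$, and $T$ count the bins with a medium and a large item, with two medium items, and with three small items. Then $\sigma\leq P+2\Gamma+3T+3$ and $D\geq P+\Gamma+2T$. If $\Gamma=0$, this gives $D\geq\frac23\sigma-2$. If $\Gamma>0$, the pool once had $q$ bins and it still has at least $q-1$. Then $P\geq q-2$, and $D\geq\frac{\sigma+q-5}2$. In both cases $D\geq(1-2\eps)\sigma'-3$ for $\sigma'=\min\{\sigma,k\}$. Therefore $\ALG\geq(1-\eps)(k+\sigma')-3$, which suffices since $\OPT\leq k+\sigma$.

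Now suppose that $u\geq2$ at the end, and let $\theta$ be the size of the smallest final single. We claim that every single that was joined by a small or medium item has size at least $\theta$. If not, consider the last violation. At that time all singles were smaller than $\theta$. It did not happen by Rule~3, because no single is created after that rule is used. So it happened by Rule~5, and at least $q-1$ other bins were in the pool. They stay in the pool, as this was the last violation, and none of them is a single at the end. While they stay, Rule~5 allows at most one further single at a time. This contradicts $u\geq2$.

By Rules 2 and 5, no single fits with the item of a spare bin. So all final items of spare bins exceed $1-\theta$. Once there are no empty bins, the maximum size in the spare bins never increases, and each lost item is at least as large as this maximum. Hence all lost items exceed $1-\theta$ as well.

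Give weight $\frac12$ to the medium items of size at least $\theta$, and to the large items that the algorithm packed with a medium item. Other large items have weight $0$, and all remaining items have weight $1$. A feasible bin contains at most two items of weight $\frac12$, and it contains none if it has an item of weight $0$. So its number of items exceeds its weight by at most $1$. In the packing of the algorithm, a single has weight $\frac12$, a triple has weight $3$, and a pair has weight at most $\frac32$, except for the last bin of small items. It follows that $\OPT\leq k+\frac u2+\frac32D+1$. Using $u<(1-4\eps)k+1$ and $D+u<W+1$, we get
\begin{align*}
\OPT-R(k+D)&\leq(1-R)k+(\tfrac32-R)(D+u)+(R-1)u+1\\
&\leq\bigl(\tfrac32+\eps-R(1+2\eps)\bigr)k+\tfrac32 \ ,
\end{align*}
which equals $\frac32$ by~\eqref{eq:R}.
\end{proof}

\section{Minimum peak appointment scheduling with small items}

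In this section all sizes are at most $\frac1m$. The notation is independent of the previous section.

\subsection{Warm-up: parametric bin packing}
For comparison, we recall the classical argument with two batches (see~\cite{Gal}). First $N$ items slightly larger than $\frac1{m+2}$ arrive, and then possibly $mN$ items slightly larger than $\frac1{m+1}$. The optimal costs are $\lceil\frac N{m+1}\rceil$ and $N$. Every bin holds at most $m+1$ items, and a bin opened in the second batch holds at most $m$. So the two costs of an algorithm satisfy $\ALG_1+m\cdot\ALG_2\geq(m+1)N$. Every randomized algorithm for bin packing therefore has asymptotic ratio at least $\frac{(m+1)^2}{m^2+m+1}\geq1+\frac1m-\frac1{m^2}$.

\subsection{A lower bound for randomized algorithms}

\begin{theorem}\label{thm:lower}
Let $m\geq2$ and $D\geq1$ be integers, and put $n=m+1$ and $u=2^{-D}$. Then
$$R_m\geq\frac{m+D}{m+(D-1+u)\cdot\frac n{n-u}} \ .$$
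In particular, $R_m\geq1+\frac1m-\frac{\lceil\log_2m\rceil+2}{m^2}$.
\end{theorem}
\begin{proof}
Batches $D,D-1,\ldots,0$ arrive in this order, and the input may stop after any of them. The items of batch $i$ have size $\frac{2^{-i}}{n-u}\leq\frac1m$. Batch $0$ has $mN$ items and every other batch has $N$ items, where $N$ is large. Let $\OPT_i$ and $\ALG_i$ be the costs after batch $i$.

To bound $\OPT_i$, scale the sizes to $2^{-i}$ and the capacity to $n-u$. A bin is filled exactly by $m$ items of batch $0$ and one item of every other batch, so $\OPT_0=N$. For $i\geq1$, take $\lceil N\frac{2^{1-i}-u}{n-u}\rceil$ bins, and put one item of each of the batches $i,\ldots,D$ into each of them. The remaining space $n-2^{1-i}$ of a bin splits into slots of length $2^{1-i}$. A slot can be filled exactly by items of any one of these batches. The bins have enough total capacity, so at most $D$ further slots are needed. Thus $\OPT_i\leq N\frac{2^{1-i}-u}{n-u}+D+1$.

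In the original scale, let $G_i$ be the set of multiples of $\frac{2^{-i}}n$ in $(0,1)$. Put $P_0=G_0$ and $P_i=G_i\setminus G_{i-1}$. Then $|P_0|=m$, and $|P_i|=2^{i-1}n$ for $i\geq1$. An item of batch $i$ is longer than $\frac{2^{-i}}n$, so it covers a point of $P_j$ for some $j\leq i$. It is present after batch $j$. Adding the loads on $P_j$ after batch $j$, over all $j$, gives
$$\sum_{j=0}^D|P_j|\cdot\ALG_j\geq(m+D)N$$
for all random choices. On the other hand,
$$\sum_{j=0}^D|P_j|\cdot\OPT_j\leq mN+\frac{nN}{n-u}\sum_{j=1}^D(1-2^{j-1}u)+C \ ,$$
where $C$ does not depend on $N$, and the last sum equals $D-1+u$. Every $\OPT_j$ tends to infinity with $N$. Taking expectations proves the first bound.

For $D=\lceil\log_2m\rceil$ we have $u\leq\frac1m$ and $D\leq m$, so the denominator is at most $m+D-1+\frac2m$. Hence $R_m-1\geq\frac{1-2/m}{m+D}\geq\frac1m-\frac{D+2}{m^2}$.
\end{proof}

For $m=2,3,4,10$, the choices $D=2,3,3,4$ give lower bounds of $1.189$, $1.155$, $1.132$, and $1.070$.

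\subsection{A randomized algorithm that gains the logarithm}

\begin{theorem}\label{thm:upper}
For all sufficiently large $m$, we have $R_m\leq1+\frac1m-10^{-5}\cdot\frac{\ln m}{m^2}$.
\end{theorem}

We describe the algorithm here and complete the proof in Section~\ref{sec:analysis}. Throughout, $m$ is sufficiently large, the notation $o(\cdot)$ refers to $m\to\infty$ uniformly over all items, and $\|\cdot\|$ is the distance to the nearest integer. Put
$$\alpha=\frac1m,\qquad\lambda=\lceil\ln m\rceil,\qquad h=\lfloor m^{1/300}\rfloor,\qquad Q=h^5,\qquad\eta=Q^{-25} \ .$$
Thus $m\geq Q^{60}$, and every fixed power of $\lambda$ is $o(h)$. Let $Z=\OPT$, where we may assume $Z\geq m^2$, and let $V_0\leq Z$ be the total size of the input.

\paragraph{Reduction to expected loads.}
Items smaller than $\alpha^5$ are \emph{tiny}. They are packed by Next Fit into containers of size $\alpha^2$, and a container is scheduled as an ordinary item when it is opened. From now on, the items are the containers and the original items that are not tiny. Their total size $V$ satisfies
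\begin{equation}\label{eq:V}
V_0\leq V\leq V_0+2\alpha^3Z+1 \ ,
\end{equation}
and their number is $N\leq m^5V$.

Each item is placed independently, by a finitely supported distribution that depends only on the sizes seen so far. Let $\ell(x)$ be the expected load of $x$. The actual load is the number of left endpoints in $[0,x]$ minus the number of right endpoints in $[0,x]$. By symmetrization and Doob's maximal inequality for a random walk, each of the two counts has expected maximum deviation from its mean at most $4\sqrt N$. So $\mathbb{E}[\ALG]\leq\max_x\ell(x)+8\sqrt{m^5V}$, and it suffices to bound $\ell$. Since $\ell$ is a right-continuous step function, we ignore finitely many points $x$ in all estimates.

\paragraph{Types of items.}
The \emph{grids} are the integers $n=m+1,\ldots,m+\lambda$. When dealing with grid $n$, we often scale the day to $[0,n]$, so that an item of size $s$ has length $z=ns\leq1+\lambda\alpha$. An item is \emph{short} if $s\leq(1-\frac1h)\alpha$. With respect to grid $n$, an item is
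\begin{itemize}
\item \emph{critical} if $1<z\leq1+\frac\eta n$,
\item \emph{snug} if $1-\frac\alpha2\leq z\leq1$,
\item \emph{near} if it is not short and $z<1-\frac\alpha2$,
\item \emph{rigid} if it is short and $|qz-p|<\eta$ for coprime integers $1\leq p<q\leq Q$.
\end{itemize}
The \emph{rounded length} of a rigid item is $r=\frac pq$, which is unique. That of a snug item is $r=1$. We write $k=\lfloor\frac1s\rfloor$. An item that is critical for $n$ has $k=n-1$, so it is critical for only one grid.

\paragraph{The basic distribution.}
A \emph{row} is a set of disjoint intervals of length $s$ in the day. Choose $i\in\{0,\ldots,k\}$ uniformly, and form a row of $k$ intervals with $i$ of them pushed to the left and the others to the right. Then choose one of its intervals uniformly. The probability $f_0(x)$ of covering $x$ is $\frac1{k+1}$ on the $k+1$ disjoint gaps $[is,is+1-ks)$, and it is $\frac1k$ elsewhere. Define the \emph{slack} $b(x)$ of the item by
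$$\beta=(1+\alpha)s-\frac1k,\qquad b(x)=\beta+\frac12\Bigl(\frac1k-f_0(x)\Bigr)\geq\beta \ .$$

\begin{lemma}\label{lem:slack}
Every item has $\beta\geq0$, and the following hold.
\begin{enumerate}
\item[(a)] If the item is critical for no grid, then $\beta\geq\frac12\lambda\alpha^2s$. If moreover $k<m+\lambda$, then $\beta\geq\frac12\eta\alpha^2$.
\item[(b)] If it is short or snug, then $\beta\geq\frac{\alpha s}{2h}$. If it is rigid, then $\beta\geq\frac18\alpha^2\min\{r,\frac1h\}$.
\item[(c)] If it is critical for $n$, and $nx$ is at distance more than $n(z-1)$ from $\{1,\ldots,n-1\}$, then $b(x)\geq\frac13\alpha^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $s>\frac1{k+1}$, we have $\beta\geq s(\alpha-\frac1k)\geq0$. This also gives (a) for $k\geq m+\lambda$. Otherwise $n=k+1$ is a grid and $\frac1k\leq\frac{1+\alpha}n$, so $\beta\geq s-\frac1n$. If the item is not critical, this exceeds $\frac\eta{n^2}\geq\frac12\eta\alpha^2\geq\frac12\lambda\alpha^2s$.

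A snug item has $\frac1k\leq\frac1n=\frac sz$, so $\beta\geq\frac13\alpha s$. A short item has $\frac1k\leq\frac s{1-s}\leq s(1+s+2\alpha^2)$, so
$$\beta\geq\tfrac12s(\alpha-s)=\tfrac12\alpha^2\cdot ms(1-ms) \ .$$
Now (b) follows from $1-ms\geq\frac1h$, and from $ms\geq\frac r2$ for a rigid item.

In (c), the scaled gaps are $[iz,\ i+1-(n-1-i)(z-1))$ for $0\leq i<n$, and one of them contains $nx$. So $b(x)\geq\frac1{2n(n-1)}$.
\end{proof}

We modify the basic distribution by \emph{moves}. A move is another distribution, which is used with some probability $\pi$. If it covers $x$ with probability $g(x)$, its \emph{charge} at $x$ is $\pi(g(x)-\frac1k)$. The probabilities of the moves of one item will add up to $o(1)\leq\frac12$, and the basic distribution is used otherwise. Hence an item covers $x$ with probability at most
\begin{equation}\label{eq:charge}
(1+\alpha)s-b(x)+\mbox{the sum of its charges at $x$} \ .
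\end{equation}
We call a part of the charges of an item \emph{negligible} if its sum over all grids is $o(\beta)$. Apart from the clearing move, which is defined last, all moves are made separately for every grid $n$. Recall also that $s\leq\frac1k$.

\paragraph{Gap moves.}
For a short or snug item, let $\sigma$ be the largest value of $p-az$ that is at most $\frac4Q$, over positive integers $a$ and $p\leq\frac2\eta$. Suppose that $\sigma>0$, and fix $a$ and $p$ attaining it. In each block $[j,j+p]$, for $j=0,\ldots,n-p$, put $a$ consecutive intervals in the middle, and give each of them weight $\frac1p$.

The weight covering $nx$ is at most $1$, and it is at most $1-\frac1p$ if $\|nx\|<\frac\sigma2$. The total weight is at least $\frac1s(1-\frac pn-\frac\sigma p)$. Normalize the weights, and use this distribution with probability $p\alpha h^3$. Its charge is at most
\begin{equation}\label{eq:gap}
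-\alpha h^3s\cdot\one\bigl[\|nx\|<\tfrac\sigma2\bigr]+2\alpha h^3s\Bigl(\frac{p^2}n+\sigma\Bigr) \ .
\end{equation}
The second term is at most $9\alpha s/h^2$, which is negligible by Lemma~\ref{lem:slack}(b).

\begin{lemma}\label{lem:dirichlet}
Let $0<\theta\leq\eta$. A short or snug item with $\sigma\leq2\theta$ is rigid or snug, and it satisfies $r-2\theta Q^{-3}\leq z\leq r+\eta$.
\end{lemma}
\begin{proof}
Consider a short item. By Dirichlet's approximation theorem, there are coprime integers $p\geq0$ and $1\leq q\leq\frac1\eta$ with $|qz-p|<\eta$. If $p=0$, then $z<\eta$, so $1-az\in[3\eta,4\eta]$ for some $a$. If $q>Q$, take $1\leq a\leq q$ with $ap\equiv-3\pmod q$. The integer $p'=\frac{ap+3}q$ satisfies $\frac2q<p'-az<\frac4q$ and $p'\leq\frac2\eta$. In both cases $\sigma>2\eta$, a contradiction. Finally, $p<q$ because $z<1-\frac1{2h}$. So the item is rigid.

For a snug item put $p=q=1$. In either case $|qz-p|<\eta$, which gives the upper bound on $z$. If $p>qz$, then the integers $Q^3q$ and $Q^3p$ are admissible in the definition of $\sigma$. Hence $Q^3(p-qz)\leq2\theta$, which gives the lower bound.
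\end{proof}

\paragraph{Transfer moves.}
Let $F$ be the set of elements of $\mathbb{Q}/\mathbb{Z}$ of order at most $Q^2$, so $|F|\leq Q^4$. For $y\in F$ put
$$w(y)=\eta\cdot\mathrm{ord}(y),\qquad U_n(y)=\{x:\|nx-y\|<w(y)\} \ .$$
For a fixed grid these sets are disjoint, since distinct elements of $F$ differ by at least $Q^{-4}$. Sets of different grids can meet only inside
$$X=\{x\in[0,1]:\|tx-y+y'\|\leq2Q^2\eta\mbox{ for some }t\in\{1,\ldots,\lambda\}\mbox{ and }y,y'\in F\} \ .$$
The points of $[0,1]$ within distance $Q\alpha$ of $X$ satisfy the same condition with $3Q^2\eta$. They therefore form a set $X^+$ of measure at most $6\lambda Q^{10}\eta\leq Q^{-14}$.

Every $y\in\mathbb{Q}/\mathbb{Z}$ is uniquely a sum of components whose orders are powers of distinct primes. Let $\varphi_q(y)$ be obtained by deleting the components whose order divides $q$. Then $y-\varphi_q(y)$ is a multiple of $\frac1q$. If it is nonzero, then $\varphi_q(y)$ has smaller order than $y$.

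Grid $n$ keeps an account $B_n(y)$ for each $y\in F$, initially zero. When its $t$-th rigid item arrives, with rounded length $r=\frac pq$, the item first deposits
$$\tfrac1{16}\alpha^2\min\{r,\tfrac1h\}\leq\tfrac12\beta$$
into every account. Then, simultaneously for all $y$, a fraction $\min\{1,Q^5/t\}$ of $B_n(y)$ is transferred to the account of $\varphi_q(y)$. All accounts together hold at most $tQ^4\alpha^2$, so at most $Q^9\alpha^2$ is transferred.

A transfer of an amount $\tau$ from $y$ to $y'=\varphi_q(y)\neq y$ is realized by the following move of the item. Choose $1\leq i<q$ with $\frac{ip}q\equiv y-y'\pmod1$. Consider the blocks $[Y,Y+p]\subseteq[0,n]$ with $Y\equiv y'\pmod1$ that do not meet $nX$. In each block, put $i$ consecutive intervals starting at $Y+w(y')$, and $q-i$ consecutive intervals ending at $Y+p-w(y')$. Give each interval weight $\frac1p$.

Both groups stay at distance at least $w(y')$ from the ends of the block. They overlap only within distance $w(y')+\eta\leq w(y)$ of the point $Y+\frac{ip}q\equiv y$. So the covering weight is zero on $X$, and elsewhere it is at most $1+\frac1p\one_{U_n(y)}-\frac1p\one_{U_n(y')}$. At most $nQ^{-14}$ blocks meet $nX$, since their first unit intervals are disjoint and lie in $nX^+$. Thus the total weight is at least $\frac qp(n-Q-nQ^{-14})\geq\frac1s(1-2Q^{-14})$.

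Normalize the weights, and use the move with probability $\pi=\tau p/s$. Its charge is negative on $X$, and elsewhere it is at most
$$\tau\bigl(\one_{U_n(y)}-\one_{U_n(y')}\bigr)+6Q^{-14}\pi s \ .$$
Since $p/s\leq2Qm$, these probabilities add up to at most $2Q^{10}\alpha$ per item and grid. So the last term is negligible. At a point $x\in U_n(y)\setminus X$, the remaining charges of all transfer moves add up to the outflow of the account minus its inflow. This equals its deposits minus its final balance, and so it is at most
\begin{equation}\label{eq:transfer}
\frac12\sum_{\text{short items}}\beta\ -\ B_n(y) \ .
\end{equation}
Other grids do not contribute at such a point, because $x\notin X$. At all points not of this form, the remaining charges are at most zero.

\paragraph{Row moves.}
A near item may have almost no slack, so it needs a different treatment. Put $d=1-z\in(\frac\alpha2,\frac1h)$. For $j=1,\ldots,n-1$, choose the integer $a_j\geq-1$ for which $\psi_j=jd-a_jz$ lies in $[\eta,\eta+z)$. Then $j=(j+a_j)z+\psi_j$. Group the points $j$ by $a_j$ and by their residue modulo $\lceil2\eta/d\rceil$. There are at most $(\frac{nd}z+2)(\frac{2\eta}d+1)\leq\frac{7m}h$ groups.

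Given $k'\leq k$, call $j$ \emph{available} if $\psi_j\leq n-k'z-\eta$. For each group there is a row of $k'$ intervals that avoids the $\eta$-neighborhoods of all its available points. Indeed, let $a$ be the common value of $a_j$. There is room for $j+a$ intervals before the first available point $j$. There is room for $j'-j$ intervals between consecutive ones $j<j'$, as $(j'-j)d\geq2\eta$. After the last one $j$, there is room for at least $k'-j-a$ intervals.

A row move chooses a group uniformly, and then an interval of its row uniformly. It is used with probability $\frac1h$. Its charge is at most $\frac1h(\frac1{k'}-\frac1k)$. Within distance $\eta$ of an available point, this bound decreases by at least $\frac1{7mk'}\geq\frac{\alpha^2}{20}$. We use two versions.
\begin{itemize}
\item The \emph{generous} move has $k'=k-2$. All points are available, and $\frac1h(\frac1{k'}-\frac1k)\leq\frac{3\alpha^2}h$.
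\item The \emph{thrifty} move has $k'=\lfloor(n-\frac13)/z\rfloor\in\{k-1,k\}$. All points of $J=\{j:\psi_j\leq\frac14\}$ are available. If $k'=k-1$, then $ks>1-\frac\alpha3$, and hence $\beta\geq\frac12\alpha s$. So the term $\frac1h(\frac1{k'}-\frac1k)$ is zero or negligible, even if the move is used $\lambda$ times per grid.
\end{itemize}
We have $|J|\geq\frac m{10}$. To see this, put $L=(n-1)d\geq\frac12$. The range $[0,L]$ contains at least $L-\frac14\geq\frac L2$ of the intervals $[az+\eta,az+\frac14]$, and each of them contains at least $\frac1{5d}$ multiples of $d$.

\paragraph{Tokens and balancing moves.}
A near item creates $\lambda$ \emph{tokens} for grid $n$. Tokens are matched one to one with items that are critical for $n$, as soon as both are present. For each token matched with an earlier critical item, the near item makes a generous move. For each of its other tokens, it makes a thrifty move.

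If a critical item is matched with an earlier token, it makes a \emph{balancing} move with probability $\frac\alpha{1000}$. In this move, it is centered at a uniformly random point of the set $J$ of that token. The move covers any point with probability at most $2/|J|\leq20\alpha$, so its charge is at most $\frac{\alpha^2}{50}$. Within distance $\eta$ of an integer outside $J$, its charge is at most $-\frac{\alpha^2}{2000}$.

Add up the charges of the moves made for one token, leaving out the negligible term. For an unmatched token, the sum is at most zero. For a matched token, it is at most $-\frac{\alpha^2}{2000}$ if $nx$ is within distance $\eta$ of $\{1,\ldots,n-1\}$. Elsewhere it is at most $\frac{\alpha^2}{50}$. By Lemma~\ref{lem:slack}(c), this is less than a tenth of the slack $b(x)$ of the critical item matched with the token.

\paragraph{Clearing moves.}
Every critical item makes one more move, with probability $\lambda\alpha^2$. It takes a fixed row of $k$ intervals, and chooses uniformly among those that miss $X$. The intervals that meet $X$ lie in $X^+$, so there are at most $2kQ^{-14}$ of them. The charge is at most $-\lambda\alpha^2s$ on $X$, and at most $\alpha^2s$ elsewhere.

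\medskip

This completes the algorithm. The moves of one item have total probability at most
$$\lambda\Bigl(\frac{2\alpha h^3}\eta+2Q^{10}\alpha+\frac\lambda h\Bigr)+\alpha+\lambda\alpha^2=o(1) \ ,$$
as required for~\eqref{eq:charge}.

\subsection{Analysis of the algorithm}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c=10^{-5}$. We fix a point $x$ and show that $\ell(x)\leq(1+\alpha-c\lambda\alpha^2)Z$.

Say that $x$ is \emph{close to grid $n$} if $x\notin X$ and $\theta=\|nx\|<\eta$. By the definition of $X$, such a grid is unique, and the integer nearest to $nx$ is in $\{1,\ldots,n-1\}$. We may assume $\theta>0$. In this situation, call a short or snug item \emph{helpful} if $\sigma>2\theta$. Let $H$ be the total size of the helpful items, and let $M$ be the number of matched tokens of grid $n$.

We sum~\eqref{eq:charge} over all items. The negligible charges, the term $\frac12\beta$ in~\eqref{eq:transfer}, and the positive charges of tokens together use at most $\frac34$ of the slack of any item. All balances are nonnegative. With~\eqref{eq:gap}, we obtain
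\begin{equation}\label{eq:main}
\ell(x)\leq(1+\alpha+\alpha^2)V-\frac14\sum_{\text{items}}b(x)-G(x) \ ,
\end{equation}
where
$$G(x)=\begin{cases}\lambda\alpha^2\cdot(\mbox{total size of the critical items})&\mbox{if }x\in X,\\[2pt]
\alpha h^3H+\frac1{2000}\alpha^2M+B_n(0)&\mbox{if $x$ is close to grid $n$},\\[2pt]
0&\mbox{otherwise.}\end{cases}$$

Suppose first that $x$ is close to no grid. By Lemma~\ref{lem:slack}(a) and (c), every item has $b(x)\geq\frac12\lambda\alpha^2s$. The only exceptions are critical items when $x\in X$, and these are covered by $G(x)$. So $\ell(x)\leq(1+\alpha+\alpha^2-\frac18\lambda\alpha^2)V$, and we are done by~\eqref{eq:V}.

Now let $x$ be close to grid $n$. From here on, all types refer to this grid. Assume for contradiction that $\ell(x)>(1+\alpha-c\lambda\alpha^2)Z$. Then~\eqref{eq:V} and~\eqref{eq:main} give
\begin{equation}\label{eq:small}
(Z-V_0)+\frac14\sum_{\text{items}}b(x)+\alpha h^3H+\frac{\alpha^2M}{2000}+B_n(0)\leq2c\lambda\alpha^2Z \ ,
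\end{equation}
where all five terms are nonnegative. We use the first four to describe most bins of an optimal packing. Then we show that the fifth is too large.

\paragraph{Typical bins.}
Every item that is not critical for $n$ has $b(x)\geq\frac12\lambda\alpha^2s$. By~\eqref{eq:small}, these items have total size at most $16cZ$, and there are at least $\frac12mZ$ critical items. The number $M$ is the minimum of the number of critical items and $\lambda$ times the number of near items. As $M\leq4000c\lambda Z$, there are at most $\frac Z{10}$ near items.

A rigid or snug item has $b(x)\geq\frac{\alpha^2}{8Q}$, so there are at most $Q^2Z$ rigid items. Call a rigid item \emph{late} if it is among the last $\lceil Z/Q^2\rceil$ rigid items with its denominator. At most $\frac Z{10}$ items are late.

Fix an optimal packing of the original input. Containers are helpful by Lemma~\ref{lem:dirichlet}, and we count the tiny items as helpful in their place. A bin is \emph{typical} if
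\begin{itemize}
\item it contains no near item and no late item,
\item its free space is at most $\lambda\alpha^2$,
\item its items that are not tiny have total slack at most $\lambda\alpha^2$, and
\item its helpful items have total size at most $\lambda\alpha/h^3$.
\end{itemize}
By~\eqref{eq:small}, at most $12cZ$ bins violate one of the last three conditions. So at least $\frac Z2$ bins are typical.

\paragraph{The contents of a typical bin.}
Scale a typical bin to length $n$. Its helpful items and its free space have total length $e\leq3\lambda/h^3$. By Lemma~\ref{lem:dirichlet}, its other items with $z\leq1$ are rigid or snug. Call this set $S$. The bound on the slack gives $|S|\leq8\lambda Q\leq Q^2$. All remaining items have $1<z\leq1+\lambda\alpha$. Let $\nu$ be their number, and let $E=\sum(z-1)$ be their total excess. Their total length is at least $n-Q^2-1$, so $\nu\geq\frac n2+3\lambda$.

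We claim that $\frac\theta2\leq E\leq2\eta$. An item with $0<z-1<\frac\theta n$ is critical, and it has slack at least $\frac13\alpha^2$ by Lemma~\ref{lem:slack}(c). So the bin has at most $3\lambda$ such items, which proves the lower bound. For the upper bound, the critical items contribute at most $\eta$. Any other item with $z>1$ has $k<m+\lambda$. Its slack is at least $\frac12\eta\alpha^2$, by Lemma~\ref{lem:slack}(a), or by (c) if it is critical for another grid. There are at most $2\lambda/\eta$ such items, and they contribute at most $2\lambda^2\alpha/\eta\leq\eta$.

Consider the space that is left when all lengths are rounded,
$$a_0=n-\nu-\sum_Sr=E+e+\sum_S(z-r) \ .$$
By Lemma~\ref{lem:dirichlet}, we have $\frac\theta2-\frac{2\theta}Q\leq a_0\leq2\eta+e+Q^2\eta$. In particular,
$$0<a_0\leq h^{-2}-Q^{-1} \ .$$
Let $r_1,\ldots,r_t$ be the rounded lengths of the rigid items of $S$, in order of arrival, and put $a_i=a_0+r_1+\dots+r_i$. Snug items have $r=1$, so $a_t$ is a positive integer. Let $L_i$ be the least common multiple of the denominators of $r_i,\ldots,r_t$. Then $a_{i-1}=a_t-(r_i+\dots+r_t)$ is a positive multiple of $1/L_i$. It follows that
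\begin{equation}\label{eq:lcm}
\min\{L_i,Q\}\geq\frac1{a_{i-1}+Q^{-1}}\geq\frac1{h^{-2}+r_1+\dots+r_{i-1}} \ .
\end{equation}

\paragraph{The deposits that reach $B_n(0)$.}
The accounts evolve linearly, so we may follow a deposit as a random particle. When a rigid item with denominator $q$ arrives, the particle applies $\varphi_q$ with probability equal to the transferred fraction, independently of earlier steps. This probability is at least $Q^3/Z$, as there are at most $Q^2Z$ rigid items.

Consider the $i$-th rigid item of $S$. The bin has no late items. So for each denominator $q$ of $r_i,\ldots,r_t$, at least $Z/Q^2$ rigid items with denominator $q$ arrive after it. With probability at least $1-Q\exp(-Q)\geq\frac12$, a particle deposited by this item applies every one of these maps $\varphi_q$ at least once. Suppose that it starts at an element whose order divides $L_i$. The order of each component then divides one of these denominators. So all components are deleted, and the particle ends at $0$.

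The set $F$ has at least $\min\{L_i,Q\}$ elements whose order divides $L_i$. This is clear if $L_i\leq Q$. Otherwise, form the least common multiple one denominator at a time. The first value above $Q$ is a divisor of $L_i$ that is at most $Q^2$, and the subgroup of that order lies in $F$.

Therefore the bin contributes at least
$$\frac{\alpha^2}{32}\sum_{i=1}^t\min\{r_i,\tfrac1h\}\cdot\min\{L_i,Q\}$$
to $B_n(0)$. Let $j$ be the first index with $r_1+\dots+r_j\geq\frac1h$, which exists because $a_t\geq1$. Put $v_i=h^{-2}+\sum_{i'\leq i}\min\{r_{i'},\frac1h\}$. For $i\leq j$, the right hand side of~\eqref{eq:lcm} is $1/v_{i-1}$. So the sum above is at least
$$\sum_{i=1}^j\frac{v_i-v_{i-1}}{v_{i-1}}\geq\ln\frac{v_j}{v_0}\geq\ln h\geq\frac\lambda{301} \ .$$
Summing over the typical bins gives $B_n(0)\geq\frac{\lambda\alpha^2Z}{64\cdot301}>2c\lambda\alpha^2Z$. This contradicts~\eqref{eq:small}, and the theorem follows.
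\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give $R_m=1+\frac1m-\Theta\bigl(\frac{\log m}{m^2}\bigr)$.

\end{document}
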